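# TWO-WAY INTRA-LAYER LINKS: ONE TREE CAN FOLD LIKE LOGARITHMICALLY MANY LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An intra-layer link lets a ReLU neuron read the output of a neighbor in its own layer. We ask how many linear pieces a layer can produce when the neighbor reads it back, so that the output is an equilibrium, which we require to be unique. For a chain of $w$ neurons, the maximum stays quadratic. For trees, where one-way links give polynomially many pieces, two-way links give $w^{\Theta(\log w)}$. More generally, if the links form a tree with at most $\ell$ leaves plus $c$ further edges, the logarithm of the maximum is $\Theta(\log w\log\ell+c\log(2w/c))$. The superpolynomial growth survives when all links are symmetric and inhibitory, and also when the tree is a comb. As a consequence, the sawtooth that separates depth $k^2$ from depth $k$ is represented by a single tree-linked layer of width $2^{O(k)}$, and width $2^{\Omega(k)}$ is necessary.

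## 1 INTRODUCTION

Counting linear pieces is the most direct way to see the power of depth. A univariate ReLU network with $k$ hidden layers of width $w$ has at most $(w+1)^k$ pieces, so a shallow network must be very wide to follow the sawtooth of a deep one (Telgarsky, 2015; 2016; Arora et al., 2016). The paper *Rethink Depth Separation with Intra-layer Links* (Anonymous) shows that this accounting changes when a neuron is inhibited by its neighbor: linking the neurons in pairs replaces $w$ by $3w/2$.

Those links run one way, which orders the neurons of a layer much as depth does. Lateral inhibition in its classical form is mutual (Hartline & Ratliff, 1957). This suggests our question: **how many pieces can a sparsely linked layer produce if every link may run both ways?**

For one hidden layer of $w$ neurons, the largest possible numbers of pieces are as follows.

| Shape of the links | One-way | Two-way |
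|---|---|---|
| chain | $\Theta(w^2)$ | $\Theta(w^2)$ |
| comb | $w^{\Theta(1)}$ | $w^{\Theta(\log w)}$ |
| best tree with at most $\ell$ leaves | $w^{\Theta(1)}$ | $w^{\Theta(\log \ell)}$ |

Measured in pieces, a one-way tree is worth a bounded number of ordinary layers, whereas a two-way tree can be worth $\Theta(\log\ell)$ of them.

We proceed in two stages. 1) We determine the logarithm of the number of pieces up to absolute constants, for every width, depth, number of leaves and number of additional edges (Theorem 2). The upper bound holds because a part of the tree with two outside neighbors has only quadratically many activation patterns at any one input. The lower bound holds because a two-way link can send a signal into a side branch and collect the result through the same edge. 2) We derive the corresponding depth separation theorems (Theorems 11 and 12).

## 2 RELATED WORK

**Counting pieces.** The product bound for univariate feedforward networks is attained when the widths are at least three (Chen, 2016; see also Serra et al., 2018). Anonymous and Fan et al. (2023) give bounds and constructions for intra-layer links. Safran (2026) separates adjacent depths in high dimension. All these networks are acyclic.

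**Equilibria and solution paths.** Layers defined by fixed-point equations appear in implicit deep learning (El Ghaoui et al., 2021). With ReLU, such a layer is a linear complementarity problem, and its pieces are the segments of a parametric solution path. Without sparsity, paths of this kind can be exponentially long (Murty, 1978; Mairal & Yu, 2012). The closest results concern chains. Gärtner & Sprecher (2012) solve tridiagonal P-matrix complementarity problems in polynomial time, and Bento et al. (2018) prove a quadratic bound for the weighted fused lasso path. Our Theorem 3 is in the same spirit. For general trees, we know of neither an earlier subexponential upper bound nor an earlier superpolynomial example.

**Borrowed tools.** The rate $w^{\Theta(\log w)}$ is familiar from parametric shortest paths (Gusfield, 1980; Carstensen, 1983). Our upper bound shares Gusfield's halving strategy, applied to subtrees with two boundary vertices as in tree contraction (Miller & Reif, 1985). We also use the max-min strings of Hanin & Sellke (2017) and the formula splitting of Brent (1974). The comb construction adapts the compute-and-undo register programs of Ben-Or & Cleve (1992).

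## 3 NOTATION AND DEFINITION

We write $\sigma(z)=\max(z,0)$. Logarithms are to base 2.

**Definition 1 (Two-way linked layer).** A layer of width $w$ has a link matrix $W\in\mathbb R^{w\times w}$ with zero diagonal. It receives a vector $\mathbf g$, which is an affine function of the preceding layer, and outputs the solution of
$$\mathbf f=\sigma(\mathbf p),\qquad \mathbf p=\mathbf g+W\mathbf f. \tag{1}$$
The layer is *well-posed* if (1) has exactly one solution for every $\mathbf g\in\mathbb R^w$. All layers are required to be well-posed. The output of a network is an affine function of its last hidden layer.

A *P-matrix* is a square matrix whose principal minors are all positive. The system $\mathbf f\ge0$, $Q\mathbf f-\mathbf g\ge0$, $\mathbf f^\top(Q\mathbf f-\mathbf g)=0$ has exactly one solution for every $\mathbf g$ if and only if $Q$ is a P-matrix (Samelson et al., 1958; Cottle et al., 1992). Thus a layer is well-posed exactly when $I-W$ is a P-matrix.

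Principal submatrices and Schur complements of P-matrices are P-matrices. Unique solvability is therefore preserved if we delete some neurons or replace their activations by the identity.

**Definition 2 (Shape of a layer).** A layer is *supported on* an undirected graph if $W_{uv}=0$ whenever $uv$ is not an edge. It is *one-way* if $W_{uv}W_{vu}=0$ for all $u,v$. A *chain* is a path. A *comb* is a path with one leaf attached to each vertex.

**Notation 1 (States and patterns).** Let $\mathbf g$ be affine in $x\in\mathbb R$. For a set $C$ of neurons, $\partial C$ denotes its neighbors outside $C$. A *state of $C$ at $x$* assigns arbitrary real outputs to $\partial C$ and satisfies (1) on $C$. Its *pattern* is $\{v\in C:p_v>0\}$. We use two counts:

- $M(C)$ is the number of patterns over all states and all $x$.
- $N(C)$ is the largest number of patterns over the states at a single $x$.

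Fixing a pattern turns (1) into linear equations and inequalities. Hence **the inputs $x$ at which a given pattern occurs form an interval.** If $C$ is the whole layer, $\mathbf f$ is affine on each such interval, so it has at most $M(C)$ pieces.

**Notation 2 (Sawtooth).** The function $\Lambda_r:[0,1]\to[0,1]$ linearly interpolates the values $0,1,0,1,\dots$ at $0,\frac1r,\dots,1$. It has $r$ pieces, and $\Lambda_r\circ\Lambda_s=\Lambda_{rs}$.

## 4 DEPTH SEPARATION WITH TWO-WAY LINKS

Our point of comparison is the following known result.

**Theorem 1 (Telgarsky, 2015; Chen, 2016; Anonymous).** *An $\mathbb R\to\mathbb R$ network with $k$ hidden layers of width $w$ has at most $(w+1)^k$ pieces without links, and at most $(3w/2+1)^k$ pieces with one-way links in pairs. The function $\Lambda_{2^k}$ is represented by $k$ unlinked hidden layers of width 2.*

Let $P_k(w,\ell,c)$ be the largest number of pieces of an $\mathbb R\to\mathbb R$ network with $k$ hidden layers of width $w$, each supported on a spanning tree with at most $\ell$ leaves plus at most $c$ further edges.

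**Theorem 2 (Main theorem).** *For $k\ge1$, $2\le\ell\le w$ and $0\le c\le w$,*
$$\log P_k(w,\ell,c)=\Theta\Big(k\Big(\log w\,\log\ell+c\log\frac{2w}{c}\Big)\Big).$$
*The implied constants are absolute, and the last term is zero when $c=0$. The lower bound is attained by sawtooth functions.*

Larger $c$ adds nothing to this order, since a layer has at most $2^w$ patterns.

### 4.1 TWO-WAY LINKS CAN INCREASE THE NUMBER OF PIECES

#### 4.1.1 UPPER BOUND ESTIMATION

**Theorem 3 (Upper bound for chains).** *A layer supported on a chain of $w$ neurons has at most $2w^2-w+1$ patterns as $x$ varies.*

*Proof.* We first show that the last neuron of a chain $1,\dots,n$ has at most $2n$ breakpoints.

Let $\Sigma_i$ be the system in which neurons $1,\dots,i$ use $\sigma$ and the others use the identity. Let $h_i(x)$ be the output of neuron $n$ in $\Sigma_i$. Then $h_0=:a_0$ is affine, and $h_n$ is the true output.

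If the solution of $\Sigma_{i-1}$ has $f_i\ge0$, it solves $\Sigma_i$. If the solution of $\Sigma_i$ has $f_i>0$, it solves $\Sigma_{i-1}$. By uniqueness, passing from $\Sigma_{i-1}$ to $\Sigma_i$ replaces $f_i$ by $\sigma(f_i)$. In both systems, solving for the linear neurons $i+1,\dots,n$ gives $f_n=a_i(x)+\kappa_if_i$, with the same affine function $a_i$ and constant $\kappa_i$. According to the sign of $\kappa_i$,
$$h_i=\max(a_i,h_{i-1})\quad\text{or}\quad h_i=\min(a_i,h_{i-1}). \tag{2}$$

Let $H_j$ be the open half-plane above the graph of $a_j$ if step $j$ is a maximum, and below it otherwise. Let $e_i$ be the part of the graph of $a_i$ inside $\bigcap_{j>i}H_j$. The $e_i$ are pairwise disjoint open intervals of lines, and $e_n$ is a whole line.

These intervals cover the graph of $h_n$. Indeed, if $i$ is the largest index with $h_n(x)=a_i(x)$, downward induction in (2) puts $(x,h_n(x))$ in every $H_j$ with $j>i$. At a breakpoint, the graph passes between two different $e_i$, so it is at an endpoint of one of them. There are at most $2n$ endpoints.

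Now delete a neuron $v$ from the given chain. Let $L(x)$ and $R(x)$ be the outputs of its former neighbors in the two remaining chains, taken as zero if absent. By uniqueness, $v$ is inactive in the full chain exactly when
$$g_v(x)+W_{v,v-1}L(x)+W_{v,v+1}R(x)\le0 .$$
The left side has at most $2w-1$ pieces, so $v$ switches at most $2w-1$ times. Sum over $v$. □

**Remark 1.** The quadratic order is reached with one-way links. Any string (2) is computed by a one-way chain with outputs $|h_i-a_i|$. Start from $h_0=x$. For $i\le n$, take the minimum with $i-x$ when $i$ is odd and the maximum with $x-i$ when $i$ is even. Then $h_n$ changes sign at $0,\dots,n$. Continue with maxima against $\eta,2\eta,\dots,n\eta$ for small $\eta>0$. Each of these neurons has $n+1$ new breakpoints, so a generic combination of the $2n$ outputs has more than $n^2$ pieces.

We turn to a spanning tree $T$ on $w\ge2$ neurons. Call a set $C$ a *tree set* if every edge of the supporting graph that meets $C$ belongs to $T$. Let $\pi(u,v)$ be the product of the link weights along the path in $T$, directed from $u$ to $v$.

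**Lemma 4 (Influences have fixed signs).** *Let $\Delta$ denote the difference between two states of a tree set $C$ at the same $x$. For each $v\in C$ there are numbers $\lambda_b\ge0$ such that*
$$\Delta p_v=\sum_{b\in\partial C}\lambda_b\,\pi(b,v)\,\Delta f_b .$$

*Proof.* For $u\in C$, write $\Delta f_u=d_u\Delta p_u$ with $d_u\in[0,1]$. Put $A=W_{CC}\operatorname{diag}(d)$. Then
$$(I-A)\Delta\mathbf p_C=W_{C,\partial C}\,\Delta\mathbf f_{\partial C}.$$
Each principal minor of $I-A$ is affine in every $d_u$. At $d\in\{0,1\}^C$ it is either 1 or a principal minor of $I-W$. It is therefore positive throughout $[0,1]^C$.

The matrix $A$ is supported on a forest. By the cofactor formula, $(I-A)^{-1}_{vu}$ vanishes unless $C$ contains the path from $u$ to $v$. In that case, it is the product of the entries of $A$ along the path, times the principal minor on the remaining vertices, divided by $\det(I-A)$. This is a nonnegative multiple of $\pi(u,v)$.

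Finally, the only neighbor of $b$ that can be connected to $v$ inside $C$ is the one on the path from $b$ to $v$. □

**Lemma 5 (Few patterns at one input).** *If a tree set $C$ has $n$ neurons and $|\partial C|\le2$, then $N(C)\le1+n+\binom n2$.*

*Proof.* By the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972), a family of more than $1+n+\binom n2$ subsets of an $n$-set induces all eight subsets on some three elements. Suppose that the patterns at some $x$ do so on $u_1,u_2,u_3$. Comparing states whose patterns are complementary on this triple, we find that $(\Delta p_{u_1},\Delta p_{u_2},\Delta p_{u_3})$ takes all eight strict sign vectors.

The boundary is nonempty, since otherwise the state is unique. Call the path joining the boundary vertices the *spine*; it may be a single vertex. Set $p_b=f_b$ for $b\in\partial C$. Let $v_i$ be the spine vertex nearest to $u_i$.

If $u_i\ne v_i$, the component of $T-v_i$ containing $u_i$ lies in $C$. Lemma 4, applied to that component, makes $\Delta p_{u_i}$ a nonnegative multiple of $\pi(v_i,u_i)\Delta p_{v_i}$. Hence $(\Delta p_{v_1},\Delta p_{v_2},\Delta p_{v_3})$ also takes all eight strict sign vectors. In particular, the $v_i$ are distinct.

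Say that $v_2$ lies between $v_1$ and $v_3$. The component of $T-\{v_1,v_3\}$ containing $v_2$ lies in $C$, so Lemma 4 gives
$$\Delta p_{v_2}=\lambda\,\pi(v_1,v_2)\Delta p_{v_1}+\lambda'\,\pi(v_3,v_2)\Delta p_{v_3},\qquad\lambda,\lambda'\ge0 .$$
One of the eight sign vectors makes the right side nonnegative and the left side negative, a contradiction. □

**Lemma 6 (Gluing).** *If $C$ is the disjoint union of $Z,C_1,\dots,C_r$, where $r\ge1$ and empty parts are allowed, then*
$$M(C)\le2^{|Z|}\sum_{i=1}^rM(C_i)\prod_{j\ne i}N(C_j).$$

*Proof.* For each pattern of $C$, choose an input at which it occurs. Let $X$ be the finite set of chosen inputs. For a pattern $S$ of $C_i$ that occurs somewhere in $X$, let $x_S$ be its first occurrence in $X$.

A pattern of $C$ with chosen input $x$ restricts to patterns $S_1,\dots,S_r$, all occurring at $x$. Choose $i$ with $x_{S_i}$ largest. Then $x_{S_j}\le x_{S_i}\le x$ for every $j$. Since patterns occur on intervals, every $S_j$ occurs at $x_{S_i}$.

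Once $i$ and $S_i$ are fixed, there are thus at most $N(C_j)$ choices for each other $S_j$, and $2^{|Z|}$ choices on $Z$. □

**Theorem 7 (Upper bound for trees).** *Suppose that $T$ has at most $\ell$ leaves. Every tree set $C$ with $|\partial C|\le2$ satisfies*
$$M(C)\le(2w)^{8\log\ell+20}.$$
*In particular, this bounds the number of pieces of a layer supported on $T$.*

*Proof.* Mark the vertices whose degree in $T$ is not 2. There are at most $2\ell-2$ of them. Let $M_j$ be the maximum of $M(C)$ over tree sets with $|\partial C|\le2$ and fewer than $2^j$ marks.

*Base case.* If $C$ has no marks, each of its components is a path joining the two boundary vertices. There is at most one such component. A pattern is either entirely active, or has a first and a last inactive neuron. The neurons between these two receive zero from outside, so they behave as a separate chain. Theorem 3 gives
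$$M_0\le1+w^2\cdot2w^2\le3w^4 .$$

*Induction step.* Suppose that $C$ has $\omega<2^j$ marks. Choose a weighted centroid $o$ of $T$, so that every component of $T-o$ contains at most $\omega/2$ of these marks. Write $\partial C=\{b_1,b_2\}$, allowing repetition; if $\partial C$ is empty, set $b_1=b_2=o$. Let $\mu$ be the vertex common to the three paths between $b_1,b_2,o$.

The set $C\setminus\{o,\mu\}$ is a union of components of $T-\{b_1,b_2,o,\mu\}$. Each of them has at most $\omega/2$ marks, and has its boundary inside $\{\mu,b_1\}$, $\{\mu,b_2\}$ or $\{\mu,o\}$. Sort them accordingly into three classes. Within each class, keep merging two groups as long as their union has at most $\omega/2$ marks.

At the end, any two groups in one class together have more than $\omega/2$ marks. So at most one class has several groups, and that class has at most three. There are therefore at most five groups, each with at most two boundary vertices and fewer than $2^{j-1}$ marks. Each has $N\le w^2$ by Lemma 5. Lemma 6 now gives
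$$M_j\le4\cdot5\cdot w^8M_{j-1}.$$

Taking $j=\lceil\log\ell\rceil+1$ yields $M(C)\le3w^4(20w^8)^{\log\ell+2}\le(2w)^{8\log\ell+20}$. □

**Theorem 8 (Upper bound with further edges).** *A layer supported on $T$ plus $c\ge1$ edges has at most*
$$2^{4c}\cdot8c\cdot\Big(1+\frac{w}{8c}\Big)^{16c}(2w)^{8\log\ell+20}$$
*patterns.*

*Proof.* Let $Z$ consist of the endpoints of the further edges and the branch vertices of the smallest subtree containing these endpoints. Then $|Z|\le4c$. Every component of $T-Z$ is a tree set with one or two boundary vertices, and at most $|Z|-1$ components have two.

Group together the components with equal boundaries. This gives at most $8c$ groups $C_i$. By Lemma 5 and the arithmetic-geometric mean inequality,
$$\prod_iN(C_i)\le\prod_i(1+|C_i|)^2\le\Big(1+\frac w{8c}\Big)^{16c}.$$
Apply Lemma 6 and Theorem 7. □

#### 4.1.2 EXPLICIT CONSTRUCTION

We first build a side branch that returns a convex function of its input through the neuron at which the input enters.

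**Lemma 9 (A responding branch).** *Let $n\ge1$ and $0<\varepsilon<1/n$. There is a well-posed chain of $n$ neurons, with positive link weights and an external input $z$ entering only neuron 1, such that:*

1. *for any biases, $f_1$ is $n\varepsilon$-Lipschitz in $z$;*
2. *for any $\theta_1<\dots<\theta_n$, suitable biases give $f_1=\varepsilon\sum_{j=1}^n\sigma(z-\theta_j)$.*

*Proof.* Put $t_0=0$ and $t_i=1/(1-(i-1)\varepsilon)$ for $1\le i\le n+1$. Define $\alpha_i\in(0,1)$ by $t_i=\alpha_it_{i-1}+(1-\alpha_i)t_{i+1}$. Consider
$$f_i=\sigma\big(g_i+\alpha_if_{i-1}+(1-\alpha_i)f_{i+1}\big),\qquad f_0=z,\quad f_{n+1}=0 .$$
Set $\psi_0=\psi_1=0$. The relations $g_i=\alpha_i\psi_{i-1}+(1-\alpha_i)\psi_{i+1}-\psi_i$ put the bias vectors in bijection with the vectors $(\psi_2,\dots,\psi_{n+1})$. In the variables $u_i=f_i+\psi_i$, the system reads
$$u_i=\max\big(\psi_i,\ \alpha_iu_{i-1}+(1-\alpha_i)u_{i+1}\big),\qquad u_0=z,\quad u_{n+1}=\psi_{n+1}.$$

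This says that the polygonal line through the points $(t_i,u_i)$ is concave, lies on or above the points $(t_i,\psi_i)$ with $i\ge1$, and bends only at those points. The unique such line is the upper convex hull of those points and $(0,z)$. So the chain is well-posed. Evaluating the hull at $t_1=1$ gives
$$f_1=\max_{1\le i\le n+1}\Big(z+\frac{\psi_i-z}{t_i}\Big)=\max_{1\le i\le n+1}\Big((i-1)\varepsilon z+\frac{\psi_i}{t_i}\Big).$$
This proves the first claim. For the second, take $\psi_i=-\varepsilon t_i\sum_{j<i}\theta_j$. □

**Lemma 10 (A folding block).** *For every odd $r\ge3$, there is a well-posed chain of $r$ neurons whose middle neuron, the hub, receives an input $y$ and outputs a value $Z_r(y)$ satisfying*
$$\Lambda_r(y)=r^2y-\frac{r^2-1}{2}\,Z_r(y)\qquad(0\le y\le1). \tag{3}$$
*No other neuron receives $y$. The two weights on each edge have the same sign.*

*Proof.* Write $r=2n+1$. Choose $0=\tau_0<\tau_1<\dots<\tau_r$, with $\tau_i-\tau_{i-1}$ equal to $1/(n+1)$ for odd $i$ and $1/n$ for even $i$. Let $z$ be the output of the hub. Attach two branches from Lemma 9, with $\varepsilon=1/r$ and inputs $z$ and $-z$, that return
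$$F(z)=\frac1r\sum_{j=1}^n\sigma(z-\tau_{2j-1}),\qquad G(z)=\frac1r\sum_{j=1}^n\sigma(\tau_{2j}-z).$$
Let the hub satisfy
$$z=\sigma\big(y+G(0)+F(z)-G(z)\big).$$
The two links between the hub and the second branch are negative, and all others are positive. For arbitrary biases, the right side is a contraction in $z$ with constant $2n/r<1$. So the block is well-posed.

The function $\Psi(z)=z-F(z)+G(z)-G(0)$ vanishes at 0. Its slope on $[\tau_{i-1},\tau_i]$ is $(n+1)/r$ for odd $i$ and $n/r$ for even $i$. Hence $\Psi(\tau_i)=i/r$, and $Z_r=\Psi^{-1}$ on $[0,1]$.

On consecutive intervals of length $1/r$, the slopes of $Z_r$ alternate between $r/(n+1)$ and $r/n$. Since $(r^2-1)/2=2n(n+1)$, the right side of (3) starts at 0 and has slopes alternating between $r$ and $-r$. □

Formula (3) uses $y$ twice, once inside the block and once outside. Taking both from the same neuron would create a cycle. To stay within a tree, we compute $y$ twice. This doubles the preceding circuit but multiplies the number of pieces by $r$.

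**Proposition 1 (Sawtooth functions on trees).** *Let $r_1,\dots,r_m\ge3$ be odd. One layer of width $1+\sum_{j=1}^m2^{m-j}r_j$, supported on a tree with fewer than $2^{m+1}$ leaves, represents $\Lambda_{r_1\cdots r_m}$ on $[0,1]$. In particular:*

1. *width at most $2^mr$ suffices for $\Lambda_{r^m}$, for every odd $r\ge3$;*
2. *width $w=(m+1)2^m$ suffices for a sawtooth with more than $2^{m(m+1)/2}=w^{(1/2-o(1))\log w}$ pieces.*

*Proof.* Put $s_0=x$, $s_j=\Lambda_{r_j}(s_{j-1})$ and $z_j=Z_{r_j}(s_{j-1})$. By (3), $s_j$ is a linear combination of $x,z_1,\dots,z_j$.

Define trees $B_j$ recursively. The tree $B_j$ consists of a folding block of size $r_j$ and fresh copies of $B_1,\dots,B_{j-1}$. The hub of this block is the *top hub* of $B_j$. It receives $x$ and a one-way link from the top hub of each copy, weighted so that its total input is $s_{j-1}$. By induction, it outputs $z_j$.

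Finally, one more neuron receives $x$ and one-way links from the top hubs of fresh copies of $B_1,\dots,B_m$. It outputs $\sigma(s_m)=s_m$.

The layer is well-posed, because its blocks can be solved one after another. If $n_j$ counts the blocks of level $j$, then $n_j=1+\sum_{i>j}n_i$, so $n_j=2^{m-j}$. This gives the width. The only possible leaves are the final neuron and the two ends of each of the $2^m-1$ blocks.

The two special cases are $r_j=r$ and $r_j=2^j+1$. □

**Proposition 2 (Further edges replace copying).** *For odd $r\ge3$ and $n\ge1$, one layer of width $1+n(r+1)$, supported on a chain plus at most $3n$ edges, represents $\Lambda_{r^n}$ on $[0,1]$.*

*Proof.* Use a neuron $s_0=\sigma(x)$. For $j=1,\dots,n$, use a block with hub $z_j=Z_r(s_{j-1})$ and a neuron
$$s_j=\sigma\Big(r^2s_{j-1}-\frac{r^2-1}2z_j\Big).$$
Place the blocks and single neurons end to end, joining them by edges of weight zero. Each stage needs three more links, and the stages can be solved in order. □

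*Proof of Theorem 2.* On any interval where the preceding layer is affine in $x$, Theorems 7 and 8 bound the number of pieces of the next layer. Multiplying over the $k$ layers gives the upper bound.

For the lower bound, sawtooth functions compose, so we may take $k=1$. It suffices to obtain each of the two terms separately. Unused neurons can be appended as a path at a leaf, with zero weights.

If $\ell<16$, use an unlinked layer representing $\Lambda_w$. Otherwise, let $m=\lfloor\frac12\log\ell\rfloor$, and let $r$ be the largest odd integer at most $\sqrt w$. Then $2^{m+1}\le\ell$, $2^mr\le w$ and $r\ge\max(3,w^{1/4})$. Proposition 1 gives at least $w^{m/4}$ pieces.

If $c<8$, the second term is $O(\log w)$ and is already covered. Otherwise, let $n=\lfloor c/8\rfloor$, and let $r$ be the largest odd integer with $1+n(r+1)\le w$. Then $r\ge w/n-4\ge4w/c$. Proposition 2 gives at least $(4w/c)^{\lfloor c/8\rfloor}$ pieces. □

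#### 4.1.3 ANALYSIS OF RESTRICTED LINKS

We now examine which features of the construction matter. Feedback is essential, as a routine application of Brent's method shows.

**Proposition 3 (One-way trees).** *The output vector of a one-way layer supported on a tree has $O(w^8)$ pieces.*

*Proof.* See Appendix A. □

Neither asymmetric nor excitatory links are needed.

**Proposition 4 (Mutual inhibition suffices).** *The numbers of pieces in Proposition 1 can be reached or exceeded with $W=W^\top$ and all entries of $W$ nonpositive, using at most twice the width and the same number of leaves.*

*Proof.* Let $R=r_1\cdots r_m$. In Proposition 1, the output minus $1/2$ alternates in sign at $0,\frac1R,\dots,1$. Any piecewise linear function with this property has at least $R$ pieces.

Give each one-way link a small reverse link of the same sign. P-matrices form an open set. The equilibrium is continuous in $W$ on this set: it is locally bounded, being one of finitely many continuous candidates, and limits of solutions are solutions. So the alternation persists.

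Multiplying each output $f_v$ by $\lambda_v>0$ replaces $W_{uv}$ by $\lambda_uW_{uv}/\lambda_v$. On a tree, we can arrange $(\lambda_u/\lambda_v)^2=W_{vu}/W_{uv}$ on every edge in use. This makes $W$ symmetric. Now $I-W$ is positive definite, and the equilibrium minimizes
$$\tfrac12\mathbf f^\top(I-W)\mathbf f-\mathbf g^\top\mathbf f\qquad\text{over }\mathbf f\ge0 .$$

For each edge with $W_{uv}>0$, introduce a variable $e\ge0$ and add the term $\frac12W_{uv}(e+f_u+f_v-K)^2$. Here $K$ exceeds the equilibrium value of $f_u+f_v$ for all $x\in[0,1]$, so the old coordinates of the minimizer do not change.

The new term cancels the product $f_uf_v$. The Hessian remains positive definite, is supported on a subdivision of the tree, and has no negative entries. Rescale its diagonal to 1 to obtain the required layer. □

The tree need not branch recursively either. One pendant neuron at each site of a chain is enough, and so is a leak in the activation.

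**Proposition 5 (Combs and leaky chains).** *The maximum number of pieces is $w^{\Theta(\log w)}$ for each of the following classes:*

1. *ReLU layers supported on a comb;*
2. *layers supported on a chain, with $I-W$ a P-matrix and activation $\max(z,\alpha z)$, for any fixed $0<\alpha<1$.*

*Proof.* See Appendix B. □

**Remark 2.** An inactive ReLU cuts a chain in two, which is what keeps the count quadratic in Theorem 3. A pendant neuron or a leaky neuron can switch without cutting the chain.

### 4.2 MODIFY THE DEPTH SEPARATION THEOREM WITH TWO-WAY LINKS

By Theorem 1, the sawtooth $\Lambda_{2^{k^2}}$ needs only width 2 with $k^2$ hidden layers, but width at least $2^k-1$ with $k$ unlinked hidden layers. A single two-way tree matches the latter exponent up to a constant factor.

**Theorem 11 (Depth $k^2$ versus one linked layer).** *The least width of one hidden layer representing $\Lambda_{2^{k^2}}$ on $[0,1]$ is $2^{\Theta(k^2)}$ for one-way trees and for two-way chains. For two-way trees, it lies between*
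$$2^{(1/\sqrt8-o(1))k}\quad\text{and}\quad2^{(\sqrt2+o(1))k}.$$

*Proof.* The lower bounds follow from Proposition 3 and Theorems 3 and 7. An unlinked layer of width $2^{k^2}$ gives the first upper bound.

For the second, take $m=\lceil\sqrt2k\rceil$ in Proposition 1(2). This gives $\Lambda_R$ with $R\ge2^{k^2}$. Rescale the input, using $\Lambda_n(x)=\Lambda_R(nx/R)$ for $n\le R$. □

**Theorem 12 (Feedback cannot be replaced by bounded depth).** *Let $w=(m+1)2^m$. One two-way tree layer of width $w$ represents a function with the following property. If $h$ hidden layers of width $w'\ge2$, each unlinked or supported on a one-way tree, also represent it, then*
$$h\log w'=\Omega(\log^2w).$$
*In particular, polynomial width requires $\Omega(\log w)$ layers.*

*Proof.* Take the sawtooth of Proposition 1(2). By Proposition 3, the second network has at most $(w')^{O(h)}$ pieces. □

## 5 DISCUSSION AND CONCLUSION

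**Beyond neural networks.** Let $Q$ be a positive definite $w\times w$ matrix whose off-diagonal entries are supported on a tree. Consider the minimizer of $\frac12\mathbf f^\top Q\mathbf f-(\mathbf a+x\mathbf b)^\top\mathbf f$ over $\mathbf f\ge0$. Theorem 7 and Proposition 4 show that its path has $w^{\Theta(\log w)}$ segments in the worst case. So even on trees, listing all segments can take superpolynomial time.

**What remains open.** For trees, our bounds place the coefficient of $\log^2w$ in the exponent between $1/2$ and $8$, and we do not determine it. The constructions use weights of very different magnitudes, and we make no claim about training. The comparison with depth concerns numbers of pieces and sawtooth functions. It does not assert that a tree layer simulates every network of logarithmic depth.

In summary, letting intra-layer links run both ways gains only a constant factor on a ReLU chain, but a superpolynomial factor on trees. A tree with $\ell$ leaves can produce as many pieces as $\Theta(\log\ell)$ ordinary layers, and no well-posed choice of weights does better.

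## REFERENCES

Anonymous. Rethink depth separation with intra-layer links. Manuscript under double-blind review.

R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. arXiv:1611.01491, 2016.

M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing*, 21, 1992.

J. Bento, R. Furmaniak, and S. Ray. On the complexity of the weighted fused lasso. *IEEE Signal Processing Letters*, 25, 2018.

R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.

K. K. Chen. The upper bound on knots in neural networks. arXiv:1611.09448, 2016.

R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

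L. El Ghaoui, F. Gu, B. Travacca, A. Askari, and A. Tsai. Implicit deep learning. *SIAM Journal on Mathematics of Data Science*, 3, 2021.

F.-L. Fan, Z.-Y. Li, H. Xiong, and T. Zeng. On expressivity of height in neural networks. arXiv:2305.07037, 2023.

B. Gärtner and M. Sprecher. A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem. *Operations Research Letters*, 40, 2012.

D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, University of California, Berkeley, 1980.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

H. K. Hartline and F. Ratliff. Inhibitory interaction of receptor units in the eye of Limulus. *Journal of General Physiology*, 40, 1957.

J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In *ICML*, 2012.

G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *FOCS*, 1985.

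K. G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7, 1978.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

H. Samelson, R. M. Thrall, and O. Wesler. A partition theorem for Euclidean $n$-space. *Proceedings of the AMS*, 9, 1958.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

T. Serra, C. Tjandraatmadja, and S. Ramalingam. Bounding and counting linear regions of deep neural networks. In *ICML*, 2018.

S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41, 1972.

M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

M. Telgarsky. Benefits of depth in neural networks. In *COLT*, 2016.

## A PROOF OF PROPOSITION 3

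In a one-way tree, each neuron is computed by a formula with at most $w$ affine leaves, using binary addition, nonzero scalar multiplication and $\sigma$. Let $B(n)$ be the largest number of pieces of such a formula with at most $n$ leaves. Then $B(1)\le2$.

For a formula with $n\ge2$ leaves, choose a subformula $y$ containing between $n/3$ and $2n/3$ of them. Induction along the path from $y$ to the root writes the whole formula as
$$\min\big(H,\max(L,\kappa y+A)\big),\qquad L\le H .$$
Here $\kappa$ is a constant. Each of $A,L,H$ is either a constant, possibly infinite for $L$ and $H$, or a formula using each leaf outside $y$ at most once. Indeed, addition and scaling preserve this form, and applying $\sigma$ replaces $L,H$ by $\sigma(L),\sigma(H)$.

The breakpoints of $y,A,L,H$ cut the line into at most $4B(\lfloor2n/3\rfloor)$ intervals. On each, the displayed function has at most three pieces. Thus $B(n)\le12B(\lfloor2n/3\rfloor)$, which gives $B(n)=O(n^7)$. Sum over the $w$ neurons. □

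## B PROOF OF PROPOSITION 5

**Upper bounds.** Theorem 7 covers combs. Lemmas 4–6 also hold for the leaky activation, since they use only that it is affine on each half-line, with slopes in $[0,1]$. Repeat the proof of Theorem 7 with every vertex marked. The base case is then the empty set, and the bound becomes $(20w^8)^{\log w+1}$.

**Register programs.** Fix $a>b>0$ and put $\rho_\pm(z)=az\pm b|z|$. A *program* has two real registers $U,V$ and an input $x\in[0,1]$. It may add an affine function of $x$ to either register at no cost. A *step* adds to one register
$$\delta\,\rho_\pm(\text{other register}-\theta),\qquad\delta>0,\ \theta\in\mathbb R .$$

Say that a continuous function $h$ has *cost at most $n$* if the following holds for every real $\kappa$ and for either register. The operation that adds $\kappa h(x)$ to that register and leaves the other unchanged is a limit of programs with at most $n$ steps, uniformly on compact sets of $(x,U,V)$. Such limits can be composed, with the numbers of steps adding, and they are closed under further limits. The function $x$ has cost 0.

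We claim that if $h:[0,1]\to[0,1]$ has cost at most $n$, then $\Lambda_r\circ h$ has cost at most $3n+r$. For $\kappa\ne0$, matching the jumps in slope gives $\delta>0$, signs $e_j$ and constants $\beta,\gamma$ such that
$$\sum_{j=1}^{r-1}\delta\rho_{e_j}(y-j/r)=\kappa\Lambda_r(y)+\beta y+\gamma\qquad(0\le y\le1).$$
For $K>0$, perform these operations:

1. Add $Kh(x)$ to $U$.
2. Add $\sum_j(\delta/K)\rho_{e_j}(U-Kj/r)$ to $V$, in $r-1$ steps.
3. Subtract $Kh(x)$ from $U$.
4. Subtract $\beta h(x)+\gamma$ from $V$.

The register $U$ returns to its initial value. By positive homogeneity, $V$ increases by
$$\sum_j\delta\rho_{e_j}\big(h(x)+U/K-j/r\big)-\beta h(x)-\gamma .$$
As $K\to\infty$, this tends to $\kappa\Lambda_r(h(x))$, uniformly on compact sets. The registers play symmetric roles, so the claim follows. By induction, $\Lambda_{r^m}$ has cost at most $3^mr/2$.

**From a program to an equilibrium.** Choose a program that starts from $U=V=0$ and ends with $V=E(x)$, where $|E-(\Lambda_{r^m}-\frac12)|<\frac14$ on $[0,1]$. Insert steps with sufficiently small $\delta$ so that the registers are updated alternately, with $V$ last. The inequality persists, and there are $n\le3^mr$ steps.

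Postpone all free additions to the end. The program then takes the form
$$y_0=y_1=0,\qquad y_{i+1}=y_{i-1}+\delta_i\rho_{e_i}\big(y_i-\theta_i(x)\big),\qquad E=y_{n+1}-\theta_{n+1}(x),$$
with affine functions $\theta_i$. Put $\theta_0=0$, $z_i=y_i-\theta_i$ and $q_i=\theta_{i+1}-\theta_{i-1}$. We obtain
$$\delta_i\rho_{e_i}(z_i)=q_i(x)+z_{i+1}-z_{i-1}\quad(1\le i\le n),\qquad z_0=0. \tag{4}$$

Fix $x$ and regard $z_1$ as free. By induction, (4) makes each $z_i$ with $i\ge1$ a strictly increasing function of $z_1$ that maps $\mathbb R$ onto $\mathbb R$. So (4) has exactly one solution $z^*(x)$ with $z_{n+1}=0$.

The program is the solution with $z_1=-\theta_1(x)$, and it has $z_{n+1}=E(x)$. By monotonicity, $-\theta_1(x)-z_1^*(x)$ has the sign of $E(x)$. This sign alternates at $r^m+1$ points, so $z_1^*$ has at least $r^m$ pieces.

**Realizing the equilibrium.** For the comb, take $\rho_e(z)=z+e\,\sigma(ez)$, that is, $a=3/2$ and $b=1/2$. Choose $K$ with $z_i^*+K>0$ on $[0,1]$ for all $i$. Use path neurons $f_i=z_i+K$ and pendant neurons $t_i$ satisfying
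$$t_i=\sigma\big(e_i(f_i-K)\big),\qquad f_i=\sigma\Big(K-e_it_i+\frac{q_i+f_{i+1}-f_{i-1}}{\delta_i}\Big),$$
where $f_0=f_{n+1}=K$ are constants.

For the leaky chain, let $\rho_-$ be the inverse of $\max(z,\alpha z)$, so that $a=(1/\alpha+1)/2$ and $b=(1/\alpha-1)/2$. With $f_i=-e_iz_i$, equation (4) says that $f_i$ is the leaky activation of $-e_i(q_i+z_{i+1}-z_{i-1})/\delta_i$.

In both layers, $W_{uv}W_{vu}<0$ on every edge. On a forest, a principal minor of $I-W$ is the sum of $\prod(-W_{uv}W_{vu})$ over the matchings of the corresponding subgraph, so it is at least 1. Hence $I-W$ is a P-matrix.

Finally, take $r=3^m$. At most $2\cdot9^m$ neurons then produce at least $3^{m^2}$ pieces. Padding with unused neurons gives $w^{\Omega(\log w)}$ for all large widths. □
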